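\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\D}{\mathcal D_d}
\newcommand{\V}{\mathcal V}
\newcommand{\Sp}{\mathbb S}
\newcommand{\Pol}{\mathrm{Pol}}
\newcommand{\SK}{S^{\mathrm{Keyl}}}
\newcommand{\cv}{\mathrm{cv}}
\newcommand{\eps}{\varepsilon}
\newcommand{\law}{\widehat\mu}

\title{Rate Functions of Quantum State Tomography without Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $n$ copies of a state $\rho$, a tomography protocol reports an estimate near $\sigma$ with probability about $e^{-nI(\sigma\|\rho)}$. Grootveld, Maloney, Pollack and Wu proved that for consistent covariant protocols the rate function $I$ never exceeds Keyl's. We drop covariance and ask which functions occur as rate functions. Two single-copy conditions are necessary. One is plurisubharmonicity in a purification of $\rho$, which yields the covariant bound. The other is a two-point inequality involving the fidelity.

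Our main result is a converse. Let $I$ be lower semicontinuous, vanish exactly on the diagonal, and satisfy both conditions. If $I$ is convex in $\sigma$, or is continuous with unique midpoints, then it is exactly the rate function of a protocol. Without either hypothesis its convex envelope is a rate function, although $I$ itself need not be. We deduce a single-copy formula for the optimal exponential moment of any continuous convex loss, over all collective measurements. We also show that the supremum of the lower semicontinuous rate functions is the relative entropy, which disproves the remaining part of Keyl's conjecture.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Informal Overview}

An experimenter measures $n$ copies of an unknown $d$-dimensional state $\rho\in\D$ and announces an estimate $\sigma\in\D$. For large $n$, the chance of each possible mistake is described by the \emph{rate function} of the protocol:
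\[
\Pr\nolimits_\rho\{\text{the estimate is near }\sigma\}\approx e^{-nI(\sigma\|\rho)}.
\]
Keyl \cite{Keyl} introduced this point of view and found a protocol with rate
\begin{equation}\label{eq:keyl}
\SK(\sigma\|\rho)=\sum_{k=1}^d x_k\log x_k-\sum_{k=1}^d(x_k-x_{k+1})\log\Delta_k(U^\dagger\rho U).
\end{equation}
Here $\sigma=U\diag(x)U^\dagger$ with $x_1\ge\dots\ge x_d\ge x_{d+1}=0$, and $\Delta_k$ is the $k$th leading principal minor. Grootveld, Maloney, Pollack and Wu \cite[Theorem 1.2]{GMPW} proved that $I\le\SK$ for every consistent protocol that is covariant under changes of basis.

Covariance is a real restriction. An experimenter may care more about some observables than about others, or may measure error in a distance tied to a tensor product structure. Without covariance there is no single best protocol, because the rate at any one pair can be pushed arbitrarily close to the relative entropy $D(\sigma\|\rho)$ at a cost elsewhere \cite[Theorem 1.1]{GMPW}. An optimality theorem must then describe the trade-offs. We therefore ask: \emph{which functions $I$ are rate functions?}

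Call $I:\D\times\D\to[0,\infty]$ a \emph{candidate} if it is jointly lower semicontinuous and vanishes exactly when $\sigma=\rho$. These are the properties defining Keyl's class $\mathcal E^0$. A protocol whose rate function is a candidate is consistent \cite[Proposition 4.3]{GMPW}. For such functions, \emph{continuous} will mean finite and jointly continuous, and \emph{convex} will mean convex in $\sigma$.

We regard a nonzero $d\times d$ matrix $\psi$ as a purification of $\rho_\psi=\psi\psi^\dagger/\|\psi\|^2$, where $\|\psi\|$ is the Hilbert--Schmidt norm. The amplitude per copy for reporting $\sigma$ is
\begin{equation}\label{eq:h}
h_\sigma(\psi):=\|\psi\|\,e^{-I(\sigma\|\rho_\psi)/2},\qquad h_\sigma(0):=0 .
\end{equation}
With $F(\rho,\rho')=\|\sqrt\rho\sqrt{\rho'}\|_1^2$, our two conditions are as follows.
\begin{itemize}
\item[\textbf{(P)}] For every $\sigma$, the function $\log h_\sigma$ is plurisubharmonic in $\psi$.
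\item[\textbf{(F)}] For all $\rho,\rho'\in\D$,
\[
\min_{\sigma\in\D}\bigl[I(\sigma\|\rho)+I(\sigma\|\rho')\bigr]\le-\log F(\rho,\rho').
\]
\end{itemize}
For smooth $I$, condition (P) says that $\partial_z\partial_{\bar z}I(\sigma\|\rho_{\psi+zv})\le1$ at $z=0$ whenever $\psi,v$ are orthonormal. It constrains each outcome separately. Condition (F) couples the outcomes, and arises because the measurement operators add up to the identity. We call a minimizer in (F) a \emph{midpoint} of $(\rho,\rho')$.

\begin{theorem}[Classification]\label{thm:main}
Let $I$ be a candidate. If $I$ is the rate function of a protocol, then it satisfies {\rm(P)} and {\rm(F)}. Conversely, suppose that
\begin{itemize}
\item[\rm(a)] $I$ is convex, or
\item[\rm(b)] $I$ is continuous and every pair of states has a unique midpoint.
\end{itemize}
If $I$ satisfies {\rm(P)} and {\rm(F)}, then there is a consistent protocol whose rate function equals $I$ at every pair $(\sigma,\rho)$.
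\end{theorem}

The necessity half is short, and the covariant bound $I\le\SK$ follows from it (Proposition~\ref{prop:covariant}). The substance is the converse. It assumes no symmetry, includes singular states and, in case (a), allows infinite rates.

Some hypothesis like (a) or (b) is needed, as Appendix~\ref{app} shows. For an arbitrary candidate, the converse holds after a convexification. Write $\bar\pi$ for the barycenter of a probability measure $\pi$ on $\D$. Let $\mathcal T$ consist of the point masses and of the measures concentrated on the midpoints of a single pair. Set
\[
I^{\cv}(\sigma\|\rho)=\inf_{\bar\pi=\sigma}\int I(s\|\rho)\,d\pi(s),\qquad
I^{\flat}(\sigma\|\rho)=\inf_{\pi\in\mathcal T,\ \bar\pi=\sigma}\int I(s\|\rho)\,d\pi(s).
\]
Thus $I^\cv$ is the convex envelope, while $I^\flat$ convexifies only where midpoints are tied.

\begin{theorem}[Arbitrary candidates]\label{thm:general}
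Let $I$ be a candidate satisfying {\rm(P)} and {\rm(F)}. Then $I^\cv$ is the rate function of a consistent protocol. If $I$ is continuous, so is $I^\flat$.
\end{theorem}

The construction also determines the best performance for every convex loss. Let $\Gamma(\sigma,\rho)$ be real-valued, continuous and convex in $\sigma$. Examples are positive multiples of the infidelity, of any norm of $\sigma-\rho$, or of a weighted squared error. For $v\in\mathbb R$, let $\Gamma_v$ be the smallest function that satisfies (P) and is at least $\max(\Gamma-v,0)$.

\begin{theorem}[Convex losses]\label{thm:loss}
With the infimum taken over all POVMs $E_n$ on $n$ copies with outcome $\widehat\sigma\in\D$,
\[
\lim_{n\to\infty}\frac1n\log\,\inf_{E_n}\,\sup_{\rho\in\D}\mathbb E_\rho\,e^{n\Gamma(\widehat\sigma,\rho)}
=\inf\{v\in\mathbb R:\ \Gamma_v\text{ satisfies {\rm(F)}}\}.
\]
\end{theorem}

Here the competing protocols need not be covariant, need not be consistent, and need not have a rate function. The right side involves only functions of one copy.

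Finally, Keyl conjectured that $\SK$ bounds every lower semicontinuous rate function, covariant or not. This is the first open problem of \cite{GMPW}. The conjecture fails even for continuous convex rate functions.

\begin{theorem}[Relative entropy at all estimates at once]\label{thm:entropy}
Let $\rho_0\in\D$ and $\eps>0$, and let $\varphi\le D(\cdot\|\rho_0)$ be a continuous convex function. There is a protocol whose rate function is a continuous convex candidate with
\[
I(\sigma\|\rho_0)\ge\varphi(\sigma)-\eps\qquad\text{for all }\sigma\in\D .
\]
Consequently $\sup_{I\in\mathcal E^0}I(\sigma\|\rho)=D(\sigma\|\rho)$ for all $\sigma,\rho$.
\end{theorem}

For full-rank $\rho_0$ one may take $\varphi=D(\cdot\|\rho_0)$. A single protocol then approaches the relative entropy at every $\sigma$, whereas \cite[Theorem 1.1]{GMPW} treats one $\sigma$ at a time.

\subsection{Outline of Proof}

After purification, a POVM is a way of writing $\langle\phi,\psi\rangle^n$ as a sum of Hermitian squares $p(\psi)\overline{p(\phi)}$ of homogeneous polynomials. A square labelled by $\sigma$ must satisfy $|p|\lesssim h_\sigma^n$. Condition (P) supplies many such polynomials. The difficulty is to make the squares add up to the identity \emph{exactly}. A remainder must be reported as some estimate, and even an exponentially small remainder can spoil the rate there. We measure remainders against
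\[
W(\psi,\phi)=\max_\sigma h_\sigma(\psi)h_\sigma(\phi).
\]

\medskip\noindent\textbf{Step I: A decomposition with signs.}
Any kernel bounded by a power of $W$ splits into pieces of the permitted sizes. These pieces need not be positive (Lemma~\ref{lem:factor}).

\medskip\noindent\textbf{Step II: A positive decomposition with an error.}
Spending a small fraction of the copies on localization, we split any bounded positive operator into permitted squares. This leaves an error that is exponentially small in the supremum norm (Lemma~\ref{lem:local}).

\medskip\noindent\textbf{Step III: Removing the error.}
Step II lets a multiple of the identity absorb the negative parts from Step I. We then spend a second small fraction of the copies. By (F), this makes the error small relative to the power of $W$. The error can therefore be fed back into Step I, and the resulting geometric series gives an exact decomposition (Theorem~\ref{thm:identity}).

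\subsection{Related work and discussion}

The closest work is \cite{Keyl,GMPW}. The rate functions of several further covariant protocols are computed in \cite{GMPW2}, and testing exponents under covariant measurements are studied by Hayashi and Cheng \cite{HC}. Building on Hayashi and Fang \cite{HF}, Ferrezuelo-Oteo, Vazquez-Vilar and Koch \cite{FVK} removed covariance from the measurement while keeping it in the guarantee. They showed that a unitarily invariant exponent achieved by a universal test is at most $\SK$ at full-rank alternatives. Our results concern guarantees with no invariance, and realize a prescribed rate function.

The two necessary conditions have precedents. Condition (P) is a complex-analytic relative of the geometric-mean bounds for composite testing in \cite{MSW,FMVW}. Condition (F) comes from the monotonicity of fidelity, which Hayashi \cite{Hay} used to bound large deviations in one-parameter estimation. Our contribution is their joint sufficiency.

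The proof also draws on existing ideas. Lemma~\ref{lem:purify} is the reduction behind random purification \cite{TWZ,PSTW}. Lemmas~\ref{lem:peak} and~\ref{lem:oka} are classical in several complex variables, in the tradition of Siciak and of Oka and Weil. Step I is close in spirit to Finski's comparison of submultiplicative norms with supremum norms \cite{Fin}. Multiplying by powers of $\langle\phi,\psi\rangle$ to obtain Hermitian squares goes back to Quillen and to Catlin and D'Angelo \cite{Qui,CD}. Here each square must in addition obey its own exponential bound.

\medskip\noindent\textbf{Open problems.}
We do not classify all nonconvex rate functions. Appendix~\ref{app} shows that further conditions appear in general. Also, our protocols are not explicit, and we have no useful bound on the number of copies needed for the asymptotics to set in.

\medskip
Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:necessary} proves necessity. Section~\ref{sec:identity} contains the exact decomposition, and Section~\ref{sec:protocols} turns it into protocols. Section~\ref{sec:applications} proves Theorems~\ref{thm:loss} and~\ref{thm:entropy}.

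\subsection*{Notation}
\begin{itemize}
\item We fix $d\ge2$. The open trace-norm ball in $\D$ is $N_\eps(\sigma)$. Spaces of probability measures carry the weak topology.
\item $\V=M_d(\mathbb C)\cong\mathbb C^d\otimes\mathbb C^d$ has inner product $\langle\phi,\psi\rangle=\Tr\phi^\dagger\psi$ and unit sphere $\Sp$. For a unitary $u$ on $\V$, $\|u-1\|$ is the operator norm.
\item $L(\psi,\phi)=\langle\phi,\psi\rangle$ and $\lambda_a(\psi)=\langle a,\psi\rangle$. By Uhlmann's theorem,
\begin{equation}\label{eq:F}
\text{(F)}\iff |L|\le W\ \text{ on }\Sp\times\Sp .
\end{equation}
\item Unless stated otherwise, inequalities between functions of $\psi$, or of $(\psi,\phi)$, are meant on $\Sp$, or on $\Sp\times\Sp$.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Operators as polynomial kernels}

Let $\Pol_n$ be the space of homogeneous polynomials of degree $n$ on $\V$. Its dimension $d_n$ is at most $(n+1)^{d^2}$. For $p,q\in\Pol_n$ put
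\[
[p,q](\psi,\phi)=p(\psi)\overline{q(\phi)},\qquad [p]=[p,p],
\]
and let $\mathcal K_n$ be the span of these \emph{kernels}. The formula $K(\psi,\phi)=\langle\phi^{\otimes n},K\psi^{\otimes n}\rangle$ identifies $\mathcal K_n$ with the operators on $\mathrm{Sym}^n\V$. The identity is $L^n$. The positive operators, written $K\succeq0$, are the sums of kernels $[p]$. Products of kernels are always pointwise products, so they preserve positivity.

Schur's lemma gives, for the uniform probability measure on $\Sp$,
\begin{equation}\label{eq:coherent}
L^n=d_n\int_\Sp[\lambda_a^n]\,da .
\end{equation}
Hence $\Tr K=d_n\int K(a,a)\,da$. Together with the spectral theorem, this shows that if $K\succeq0$ and $K(a,a)\le A$ on $\Sp$, then
\begin{equation}\label{eq:positive}
K\preceq d_nA\,L^n\qquad\text{and}\qquad K=A\sum_{i=1}^{d_n}[q_i]\ \text{ with }|q_i|\le1 .
\end{equation}

\begin{lemma}[From kernels to measurements]\label{lem:purify}
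Suppose $L^n=\sum_\nu K_\nu$ is a countable sum of positive kernels. There is a POVM $(M_\nu)$ on $(\mathbb C^d)^{\otimes n}$ such that, for $\psi\in\Sp$,
\[
\Tr M_\nu\rho_\psi^{\otimes n}=\int_{\mathrm U(d)}K_\nu(\psi V,\psi V)\,dV .
\]
\end{lemma}
\begin{proof}
Schur--Weyl duality gives $(\mathbb C^d)^{\otimes n}=\bigoplus_\lambda\mathcal P_\lambda\otimes\mathcal Q_\lambda$ and $\mathrm{Sym}^n\V=\bigoplus_\lambda\mathcal Q_\lambda\otimes\mathcal Q_\lambda$, where the $\mathcal Q_\lambda$ are inequivalent irreducible representations of $\mathrm U(d)$. The maps $\psi\mapsto\psi V$ act on the second factors. Averaging $K_\nu$ over them therefore gives $\bigoplus_\lambda X_{\nu,\lambda}\otimes\mathbf 1$, with $X_{\nu,\lambda}\ge0$ and $\sum_\nu X_{\nu,\lambda}=\mathbf 1$. Take $M_\nu=\bigoplus_\lambda\mathbf 1_{\mathcal P_\lambda}\otimes X_{\nu,\lambda}$. The restriction of $M_\nu\otimes\mathbf 1$ to $\mathrm{Sym}^n\V$ is the averaged operator.
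\end{proof}

\subsection{Gauges and polynomial expansions}

A function is plurisubharmonic (psh) if it is upper semicontinuous and obeys the sub-mean value inequality on holomorphic discs. The logarithm of the norm of a holomorphic map is psh. Averages and suprema of psh functions are psh whenever they are upper semicontinuous. We use two theorems from several complex variables.
\begin{itemize}
\item[(H1)] The polynomial hull of a compact subset of $\mathbb C^N$ equals its hull with respect to psh functions \cite[Theorem 4.3.4]{Hor}.
\item[(H2)] A holomorphic function on a closed complex submanifold of an open polydisc extends holomorphically to the polydisc \cite[Section 7.4]{Hor}.
\end{itemize}

\begin{definition}
A \emph{gauge} is a continuous function $h:\V\to[0,\infty)$ such that $h(z\psi)=|z|h(\psi)$, $\log h$ is psh, and $0<h\le1$ on $\Sp$.
\end{definition}

\begin{lemma}[Peak polynomials]\label{lem:peak}
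Let $h$ be a gauge, $\psi\in\Sp$ and $\eta>0$. There are $\ell\ge1$ and $p\in\Pol_\ell$ with $|p|\le h^\ell$ and $|p(\psi)|>e^{-\eta\ell}h(\psi)^\ell$.
\end{lemma}
\begin{proof}
By (H1), the compact set $Y=\{h\le1\}\subset\V$ is polynomially convex. Put $\xi=e^\eta\psi/h(\psi)$ and $t=e^{-\eta/2}$, so that $t\xi\notin Y$.

Suppose that $|p(\xi)|\le\max_Y|p|$ for all homogeneous $p$. Since $Y$ is invariant under phases, each homogeneous part of a polynomial $P$ is bounded on $Y$ by $\max_Y|P|$. Hence $|P(t\xi)|\le(1-t)^{-1}\max_Y|P|$. Applying this to powers of $P$ removes the constant, so $t\xi\in Y$, a contradiction. Thus some homogeneous $p$ has $\max_Y|p|=1<|p(\xi)|$, and this $p$ works.
\end{proof}

\begin{lemma}[Expansion in generators]\label{lem:oka}
Let $g_1,\dots,g_M$ be nonconstant homogeneous polynomials on $\mathbb C^N$ that include a nonzero multiple of each coordinate. Put $\Omega=\{\max_i|g_i|<1\}$. For every $\eta>0$ there is $C$ such that each homogeneous polynomial $f$ of any degree $n$ can be written as
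\[
f=\sum_{\deg g^\alpha=n}c_\alpha\,g_1^{\alpha_1}\cdots g_M^{\alpha_M},\qquad \sum_\alpha|c_\alpha|\le Ce^{\eta n}\sup_\Omega|f| .
\]
\end{lemma}
\begin{proof}
The image of $g=(g_1,\dots,g_M)$ is a graph, so $g$ embeds $\Omega$ as a closed submanifold of the unit polydisc $\mathbb D^M$. By (H2), the map $\Phi\mapsto\Phi\circ g$ from $\mathcal O(\mathbb D^M)$ to $\mathcal O(\Omega)$ is onto. By the open mapping theorem for Fr\'echet spaces, there is a constant $C'$ such that every bounded $f\in\mathcal O(\Omega)$ has a preimage $\Phi$ with $|\Phi|\le C'\sup_\Omega|f|$ on the closed polydisc of radius $e^{-\eta/2}$.

The Taylor coefficients of $\Phi$ satisfy $|c_\alpha|\le C'e^{\eta|\alpha|/2}\sup_\Omega|f|$. In $f=\sum c_\alpha g^\alpha$, keep only the terms of degree $n$. They have $|\alpha|\le n$, and there are at most $(n+1)^M$ of them.
\end{proof}

\section{Large deviation principle and the necessary conditions}\label{sec:necessary}

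A \emph{protocol} is a sequence of POVMs $E_n$ on $(\mathbb C^d)^{\otimes n}$ with outcomes in $\D$. Its estimate has law $\law^\rho_n(B)=\Tr E_n(B)\rho^{\otimes n}$. It is \emph{consistent} if $\law_n^\rho$ converges weakly to the point mass at $\rho$, for every $\rho$. It has \emph{rate function} $I$ if each $I(\cdot\|\rho)$ is lower semicontinuous and
\[
\limsup_n\tfrac1n\log\law_n^\rho(C)\le-\inf_CI(\cdot\|\rho),\qquad
\liminf_n\tfrac1n\log\law_n^\rho(O)\ge-\inf_OI(\cdot\|\rho)
\]
for all closed $C$ and open $O$. Below, $E_n(B)$ acts on the matrix $\psi^{\otimes n}$ by left multiplication.

\begin{proposition}[Necessity]\label{prop:necessary}
Suppose a protocol has rate function $I$.
\begin{enumerate}
\item Each $\log h_\sigma$ obeys the sub-mean value inequality on holomorphic discs. In particular, {\rm(P)} holds if $I$ is a candidate.
\item For all nonempty Borel sets $B$ and all $\psi,\phi\in\V$,
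\begin{equation}\label{eq:offdiag}
\limsup_n\bigl|\langle\phi^{\otimes n},E_n(B)\psi^{\otimes n}\rangle\bigr|^{1/n}\le\max_{\sigma\in\overline B}h_\sigma(\psi)h_\sigma(\phi).
\end{equation}
In particular, {\rm(F)} holds.
\end{enumerate}
\end{proposition}
\begin{proof}
The large deviation bounds give
\[
\log h_\sigma(\psi)=\lim_{\delta\downarrow0}\limsup_n\tfrac1n\log\bigl\|E_n(N_\delta(\sigma))^{1/2}\psi^{\otimes n}\bigr\|.
\]
The functions on the right are psh and at most $\log\|\psi\|$. Their sub-mean value inequalities pass to the limit by Fatou's lemma and monotone convergence.

For the second claim, partition $B$ into finitely many cells $C_i$ of diameter at most $\delta$. By Cauchy--Schwarz,
\begin{equation}\label{eq:CS}
\bigl|\langle\phi^{\otimes n},E_n(B)\psi^{\otimes n}\rangle\bigr|\le\sum_i\|E_n(C_i)^{1/2}\psi^{\otimes n}\|\,\|E_n(C_i)^{1/2}\phi^{\otimes n}\|.
\end{equation}
The upper bound for the closed sets $\overline{C_i}$ shows that the left side of \eqref{eq:offdiag} is at most $h_s(\psi)h_{s'}(\phi)$ for some $s,s'\in\overline B$ within distance $\delta$. Let $\delta\to0$, and use compactness and upper semicontinuity in $s,s'$. The case $B=\D$ is \eqref{eq:F}.
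\end{proof}

One holomorphic disc now recovers the main theorem of \cite{GMPW}.

\begin{proposition}[The covariant bound]\label{prop:covariant}
If a consistent protocol has a rate function with $I(U\sigma U^\dagger\|U\rho U^\dagger)=I(\sigma\|\rho)$ for all unitaries $U$, then $I\le\SK$.
\end{proposition}
\begin{proof}
Let $\sigma=\diag(x)$ have rank $r$, with $x$ decreasing. We may assume $\Delta_r(\rho)>0$, since otherwise $\SK(\sigma\|\rho)=\infty$. Write $\rho=\psi\psi^\dagger$ with $\psi$ lower triangular, so that $\Delta_k(\rho)=\prod_{i\le k}|\psi_{ii}|^2$. With $t_z=\diag(z,z^2,\dots,z^d)$, the matrix
\[
\psi(z)=t_z\psi t_z^{-1}(\mathbf 1_r\oplus z\mathbf 1_{d-r})
\]
is polynomial in $z$, and $\psi(0)=\diag(\psi_{11},\dots,\psi_{rr},0,\dots,0)$. For $|z|=1$ it purifies $t_z\rho t_z^\dagger$, and $t_z$ commutes with $\sigma$. The sub-mean value inequality, followed by the bound $I\le D$ for consistent protocols \cite[Proposition 5.1]{GMPW}, gives
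\[
I(\sigma\|\rho)\le-2\log h_\sigma(\psi(0))\le\sum_{k\le r}x_k\log\frac{x_k}{|\psi_{kk}|^2}=\SK(\sigma\|\rho).\qedhere
\]
\end{proof}

\section{Resolving the identity under prescribed bounds}\label{sec:identity}

In this section $(h_x)_{x\in X}$ is any jointly continuous family of gauges, indexed by a compact metric space. For a probability measure $\pi$ on $X$, put
\[
h_\pi=\exp\int\log h_x\,d\pi(x),\qquad W(\psi,\phi)=\max_xh_x(\psi)h_x(\phi).
\]
Each $h_\pi$ is a gauge, and $h_\pi(\psi)h_\pi(\phi)\le W(\psi,\phi)\le1$. We assume:
\begin{itemize}
\item[(A1)] $|L|\le W$.
\item[(A2)] Every point of $\Sp$ has a neighborhood in $\Sp$ on which some $h_x$ is identically $1$.
\end{itemize}
Fix an integer $b\ge1$ and a number $\theta>0$. Throughout, the degrees are related by
\[
m=bk,\qquad n=m+2k .
\]
Call $\pi$ \emph{active} if it is a point mass, or if $h_\pi(\psi)h_\pi(\phi)\ge e^{-\theta}W(\psi,\phi)$ at some point of $\Sp\times\Sp$. Let $\mathcal C(t)\subset\mathcal K_n$ be the set of countable sums $\sum_\nu K_\nu$ in which
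\[
K_\nu\succeq0,\qquad K_\nu(\psi,\psi)\le c_\nu h_{\pi_\nu}(\psi)^{2m},\qquad \pi_\nu\text{ is active},\qquad \sum_\nu c_\nu\le t .
\]

\begin{theorem}[Exact decomposition]\label{thm:identity}
There is an integer $\ell$ such that the following holds for all sufficiently large multiples $k$ of $\ell$. There is $A\in[1,e^k]$ such that every Hermitian $K\in\mathcal K_n$ with $|K|\le W^m$ satisfies
\[
AL^n+K\in\mathcal C(e^k).
\]
\end{theorem}

We begin with the decomposition that allows signs.

\begin{lemma}[Factorization]\label{lem:factor}
For every $\eta>0$ there is $\ell$ such that, for all large multiples $k$ of $\ell$, every $K\in\mathcal K_n$ with $|K|\le W^m$ is a finite sum
\[
K=\sum_\nu c_\nu\,[f_\nu s_\nu,\,f'_\nu s'_\nu],\qquad c_\nu\ge0,\quad\sum_\nu c_\nu\le e^{\eta k}.
\]
Here $f_\nu,f'_\nu\in\Pol_m$ are bounded in modulus by the same function $h_{\pi_\nu}^m$, and $s_\nu,s'_\nu\in\Pol_{2k}$ are bounded in modulus by $1$.
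\end{lemma}
\begin{proof}
Call $[ps,p's']$ \emph{elementary of order $\ell$ with label $x$} if
\[
p,p'\in\Pol_{b\ell},\quad |p|,|p'|\le h_x^{b\ell},\qquad s,s'\in\Pol_{2\ell},\quad |s|,|s'|\le1 .
\]
Powers of an elementary kernel are elementary. Fix $\eta'>0$. Given $(\psi,\phi)\in\Sp\times\Sp$, choose $x$ attaining $W(\psi,\phi)$. Let $p,p'$ be suitable powers of peak polynomials for $h_x$ at $\psi$ and at $\phi$, and let $s,s'$ be powers of $\lambda_\psi,\lambda_\phi$. This gives an elementary kernel $g$, of some order $\ell$, with $|g|>e^{-\eta'\ell}W^{b\ell}$ near $(\psi,\phi)$. By compactness, and after taking powers, there are elementary kernels $g_1,\dots,g_M$ of one order $\ell$ with
\[
\max_i|g_i|\ge e^{-\eta'\ell}W^{b\ell}.
\]
Therefore $|K|\le e^{\eta'k}\max_i|g_i|^{k/\ell}$. Both sides scale with degree $n$ in each of $\psi$ and $\phi$, so this holds on all of $\V\times\V$.

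Let $c=\min_{x,\,\psi\in\Sp}h_x(\psi)>0$. Apply Lemma~\ref{lem:oka} in the variables $(\psi,\bar\phi)$, taking as generators the $g_i$ and the coordinates multiplied by $c$. Each monomial in these generators is bihomogeneous, so we may keep only those of bidegree $(n,n)$. Their coefficients have total modulus at most $Ce^{2\eta'n+\eta'k}$. This is at most $e^{\eta k}$ when $\eta'$ is small and $k$ is large.

In a monomial of bidegree $(n,n)$, the coordinate factors from $\psi$ and from $\bar\phi$ are equal in number, and this number is a multiple of $(b+2)\ell$. Each such factor is bounded by every $h_x$ and by $1$, so these factors can be grouped into elementary kernels of order $\ell$. Every monomial is thus a product of $k/\ell$ elementary kernels. It has the required form, with $\pi_\nu$ the empirical distribution of their labels. Absorb the phase of its coefficient into $s_\nu$.
\end{proof}

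In the next lemma it is essential that $\beta$ does not depend on $\eta$.

\begin{lemma}[Localization]\label{lem:local}
There is $\beta\in(0,1)$ such that the following holds for every $\eta>0$ and all large $k$. If $a\in\Sp$ and $q\in\Pol_m$ with $|q|\le1$, then there are $x\in X$ and $f_1,f_2\in\Pol_{m+k}$ with
\[
\lambda_a^kq=f_1+f_2,\qquad |f_1|\le e^{\eta k}h_x^m,\qquad |f_2|\le e^{\eta k}\beta^k .
\]
\end{lemma}
\begin{proof}
By (A2), the interiors of finitely many of the phase-invariant sets $\{h_x=1\}$ cover $\Sp$. By the Lebesgue number lemma, there is $\kappa\in(0,1)$ such that every cap $\{|\lambda_a|\ge\kappa\}$ lies in one of them. Put $\beta=\kappa^{1/(b+1)}$. It suffices to treat one gauge $h$ from this finite list, together with those $a$ for which $h=1$ on the cap. The polynomial $f=\lambda_a^kq$ is bounded by $1$ on the cap and by $\kappa^k=\beta^{m+k}$ outside it. Hence
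\[
|f|\le\max(h,\beta)^{m+k}.
\]

Fix $\eta'>0$. By Lemma~\ref{lem:peak} and compactness, we can choose finitely many homogeneous polynomials $g_i$ with $\max_i|g_i|^{1/\deg g_i}\ge e^{-\eta'}\max(h,\beta)$, each of one of two kinds. Those of the first kind satisfy $|g_i|\le h^{\deg g_i}$, and we include among them small multiples of the coordinates. Those of the second kind have the form $\beta\lambda_{a'}$ with $a'\in\Sp$. This choice does not depend on $a$, $q$ or $k$.

By homogeneity, $|f|\le e^{\eta'(m+k)}$ on $\Omega=\{\max_i|g_i|<1\}$. For $\eta'$ small and $k$ large, Lemma~\ref{lem:oka} expands $f$ in monomials $g^\alpha$ of degree $m+k$ with $\sum|c_\alpha|\le e^{\eta k}$. A monomial with $j$ factors of the second kind is bounded by $h^{m+k-j}\beta^j$. Put the terms with $j\le k$ into $f_1$ and the others into $f_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:identity}]
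Take $\beta$ from Lemma~\ref{lem:local}, and choose $\eta>0$ with
\begin{equation}\label{eq:eta}
7\eta<\min\{1,\ \theta b,\ b^{-1}\log(1/\beta)\}.
\end{equation}
Take $\ell$ from Lemma~\ref{lem:factor} and write $T=e^{\eta k}$. For large $k$ we have $T\ge\max(2,d_n)$. We claim that every Hermitian $K$ with $|K|\le W^m$ satisfies
\begin{equation}\label{eq:onestep}
T^3L^n+K=E+R,\qquad E\in\mathcal C(2T^7),\qquad |R|\le\tfrac12W^m .
\end{equation}
Granting this, $R$ is Hermitian, so we can apply \eqref{eq:onestep} to $2R$ and repeat. Summing the resulting identities with weights $1,\frac12,\frac14,\dots$ gives $2T^3L^n+K\in\mathcal C(4T^7)$. By \eqref{eq:eta}, this proves the theorem with $A=2T^3$. It remains to prove \eqref{eq:onestep}.

\medskip\noindent\emph{Step I.}
Apply Lemma~\ref{lem:factor}, and write $G_\nu=f_\nu s_\nu$ and $G'_\nu=f'_\nu s'_\nu$. Since $K$ is Hermitian,
\[
K=\tfrac12\sum_\nu c_\nu\bigl([G_\nu,G'_\nu]+[G'_\nu,G_\nu]\bigr).
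\]
The terms whose $\pi_\nu$ is not active add up to a kernel $R_1$ with $|R_1|\le Te^{-\theta m}W^m$. For an active term, dropping the index $\nu$, we have the identity
\[
[G,G']+[G',G]+TL^{2k}([f]+[f'])=[G+G']+[f](TL^{2k}-[s])+[f'](TL^{2k}-[s']).
\]
The right side is positive by \eqref{eq:positive}. On the diagonal, the left side is at most $4Th_\pi^{2m}$. Define
\[
P=\tfrac T2\sum_{\nu\text{ active}}c_\nu([f_\nu]+[f'_\nu])\in\mathcal K_m .
\]
Then $P\succeq0$, $|P|\le T^2W^m$, and
\begin{equation}\label{eq:step1}
K+L^{2k}P=E_1+R_1,\qquad E_1\in\mathcal C(2T^2).
\end{equation}

\medskip\noindent\emph{Step II.}
Let $Q=T^3L^m-P$. By \eqref{eq:positive}, $Q\succeq0$. Also $Q(a,a)\le T^3$, and $|Q|\le2T^3W^m$ by (A1). By Carath\'eodory's theorem, the integral \eqref{eq:coherent} for $L^k$ can be replaced by a finite convex combination. Using \eqref{eq:positive} for $Q$, we obtain a finite sum
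\[
L^kQ=\sum_jw_j[\lambda_{a_j}^kq_j],\qquad |q_j|\le1,\quad w_j\ge0,\quad\sum_jw_j\le T^3d_md_k\le T^5 .
\]
Split each $f=\lambda_{a_j}^kq_j$ as $f_{1,j}+f_{2,j}$ by Lemma~\ref{lem:local}, and put
\[
E_2=\sum_jw_j[f_{1,j}],\qquad R_2=L^kQ-E_2 .
\]
Point masses are active, so $L^kE_2\in\mathcal C(T^7)$. Moreover $|E_2|\le T^7W^m$. Each difference $[f]-[f_1]=[f_2,f]+[f_1,f_2]$ is bounded by $2T^2\beta^k$. We therefore have two estimates for the same error:
\begin{equation}\label{eq:twobounds}
|R_2|\le2T^7\beta^k,\qquad |R_2|\le|Q|+|E_2|\le2T^7W^m .
\end{equation}

\medskip\noindent\emph{Step III.}
The geometric mean of the bounds \eqref{eq:twobounds}, with exponents $1/b$ and $1-1/b$, is $|R_2|\le2T^7\beta^{k/b}W^{m-k}$. By (A1), the remaining factor $L^k$ restores the missing power of $W$:
\[
|L^kR_2|\le2T^7\beta^{k/b}\,W^m .
\]
Adding $L^{2k}Q$ to \eqref{eq:step1} gives
\[
T^3L^n+K=(E_1+L^kE_2)+(R_1+L^kR_2).
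\]
The first bracket lies in $\mathcal C(2T^7)$. The second is bounded by $(Te^{-\theta bk}+2T^7\beta^{k/b})W^m$, and this prefactor tends to zero by \eqref{eq:eta}. This proves \eqref{eq:onestep}.
\end{proof}

\section{Protocols with a prescribed rate function}\label{sec:protocols}

We prove large deviation estimates that are uniform in the true state.

\begin{definition}
A bounded function $J\ge0$ on $\D\times\D$ is \emph{uniformly attained} if, for every $\eps>0$ and all large $n$, some POVM on $n$ copies satisfies
\[
\law_n^\rho(B)\le e^{n\eps}\sup_{s\in B}e^{-nJ(s\|\rho)},\qquad
\law_n^\rho(N_\eps(\sigma))\ge e^{-n\eps}e^{-nJ(\sigma\|\rho)}
\]
for all $\rho,\sigma$ and all nonempty Borel sets $B$.
\end{definition}

\begin{proposition}\label{prop:uniform}
If $I\ge0$ is continuous and satisfies {\rm(P)} and {\rm(F)}, then $I^\flat$ is lower semicontinuous and uniformly attained.
\end{proposition}
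\begin{proof}
The $h_\sigma$ form a jointly continuous family of gauges. For $t\ge0$, let $\mathcal T_t$ consist of the point masses and of the $\pi$ with $h_\pi(\psi)h_\pi(\phi)\ge e^{-t}W(\psi,\phi)$ somewhere on $\Sp\times\Sp$. These sets are compact, and they decrease to $\mathcal T_0=\mathcal T$ as $t\downarrow0$. In particular, the infimum defining $I^\flat$ is attained and $I^\flat$ is lower semicontinuous. For $\pi\in\mathcal T$ and $\psi\in\Sp$,
\begin{equation}\label{eq:hpi}
h_\pi(\psi)^2\le e^{-I^\flat(\bar\pi\|\rho_\psi)},
\end{equation}
with equality for a minimizing $\pi$. Fix $\eps>0$.

\medskip\noindent\emph{Arranging {\rm(A1)} and {\rm(A2)}.}
The map $\pi\mapsto\log h_\pi\in C(\Sp)$ is continuous. By compactness there is $\theta\in(0,\eps]$ such that each $\pi\in\mathcal T_{3\theta}$ has a partner $\pi'\in\mathcal T$ with $h_\pi\le e^\eps h_{\pi'}$. Define
\[
\widetilde h_\sigma(\psi)=\max\{h_\sigma(u\psi):\ u\text{ unitary on }\V,\ \|u-1\|\le\delta\},
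\]
with $\delta>0$ so small that $h_\sigma\le\widetilde h_\sigma\le e^\theta h_\sigma$. This is again a jointly continuous family of gauges. It satisfies (A1), since $|L|\le W\le\widetilde W$ by \eqref{eq:F}. For $a\in\Sp$, \eqref{eq:F} at $(a,a)$ gives a $\sigma$ with $h_\sigma(a)=1$. Then $\widetilde h_\sigma=1$ near $a$, so (A2) holds. Any $\pi$ that is active for the new family lies in $\mathcal T_{3\theta}$, and hence $\widetilde h_\pi\le e^{2\eps}h_{\pi'}$.

The $h_\pi$ are uniformly bounded below on $\Sp$. We may therefore fix $b$ so large that $k\le\eps n$ and $h_\pi^m\le e^{\eps n}h_\pi^n$ for all $\pi$.

\medskip\noindent\emph{Operators that enforce the lower bound.}
By Lemma~\ref{lem:peak} and compactness of $\mathcal T\times\Sp$, there are $\pi_1,\dots,\pi_M\in\mathcal T$ and polynomials $p_i\in\Pol_{\ell_0}$ with $|p_i|\le h_{\pi_i}^{\ell_0}$, having the following property. For every $(\pi,\psi)\in\mathcal T\times\Sp$ there is an $i$ with
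\begin{equation}\label{eq:net}
\|\bar\pi_i-\bar\pi\|_1<\eps,\qquad |p_i(\psi)|>e^{-\eps\ell_0}h_\pi(\psi)^{\ell_0}.
\end{equation}
Take $\ell$ from Theorem~\ref{thm:identity} for the family $(\widetilde h_\sigma)$, let $k$ be a large multiple of $\ell\ell_0$, and put $B_i=M^{-1}[p_i^{n/\ell_0}]$. Then $|\sum_iB_i|\le W^n\le\widetilde W^m$.

\medskip\noindent\emph{The measurement.}
Theorem~\ref{thm:identity} with $K=-\sum_iB_i$ gives
\[
L^n=A^{-1}\sum_iB_i+A^{-1}\sum_\nu K_\nu ,
\]
where $1\le A\le e^{\eps n}$, $K_\nu\succeq0$, and
\[
K_\nu(\psi,\psi)\le c_\nu\widetilde h_{\pi_\nu}(\psi)^{2m}\le c_\nu e^{6\eps n}h_{\pi'_\nu}(\psi)^{2n},\qquad\sum_\nu c_\nu\le e^{\eps n}.
\]
Convert this into a POVM by Lemma~\ref{lem:purify}. Report $\bar\pi_i$ on outcome $i$, and report the barycenter of $\pi'_\nu$ on outcome $\nu$. Our bounds hold for every purification of $\rho$, so they survive the average in that lemma. By \eqref{eq:hpi} and \eqref{eq:net},
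\[
\law_n^\rho(B)\le2e^{7\eps n}\sup_{s\in B}e^{-nI^\flat(s\|\rho)},\qquad
\law_n^\rho(N_\eps(\sigma))\ge M^{-1}e^{-3\eps n}e^{-nI^\flat(\sigma\|\rho)}.
\]
This treats all large $n$ in an arithmetic progression. For other $n$, discard a bounded number of copies. Since $I^\flat$ is bounded and $\eps$ was arbitrary, the proof is complete.
\end{proof}

Two approximation lemmas take us from continuous functions to all candidates.

\begin{lemma}[Increasing limits]\label{lem:limit}
If $J_r$ are lower semicontinuous, uniformly attained, and increase pointwise to $J$, then $J$ is the rate function of a protocol.
\end{lemma}
\begin{proof}
Let $r(n)\to\infty$ slowly enough that on $n$ copies we can use the POVM for $J_{r(n)}$ with $\eps=1/r(n)$. Since $J_r\le J$, the bound for open sets follows. For closed $C$ we obtain $\limsup_n\frac1n\log\law_n^\rho(C)\le-\inf_CJ_r(\cdot\|\rho)$ for every $r$. By compactness and lower semicontinuity, these infima increase to $\inf_CJ(\cdot\|\rho)$.
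\end{proof}

\begin{lemma}[Regularization]\label{lem:regular}
Let $I$ be a candidate satisfying {\rm(P)} and {\rm(F)}. There are continuous convex candidates $J_r$ that satisfy {\rm(P)} and {\rm(F)} and increase to $I^\cv$.
\end{lemma}
\begin{proof}
For $r\ge1$ define
\[
h^{(r)}_\sigma(\psi)=\max_{s,u}\ h_s(u\psi)\,e^{-r\|u-1\|-r\|s-\sigma\|_1},
\]
where $s\in\D$ and $u$ is unitary on $\V$. By upper semicontinuity, the maximum is attained and decreases to $h_\sigma(\psi)$ as $r\to\infty$. On $\Sp$ it is positive, because $u$ can send $\psi$ to $\sqrt s$. It is at most $1$, with equality exactly when $\rho_\psi=\sigma$.

The triangle inequality gives
\[
|\log h^{(r)}_\sigma(u\psi)-\log h^{(r)}_{\sigma'}(\psi)|\le r\|u-1\|+r\|\sigma-\sigma'\|_1 .
\]
So $h^{(r)}$ is jointly continuous, and its logarithm is psh as a supremum of psh functions. It is invariant under $\psi\mapsto\psi V$, because each $h_s$ is and because $\|u-1\|$ is invariant under conjugation. Through \eqref{eq:h}, it therefore defines continuous candidates $I_r\uparrow I$ satisfying (P).

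Now put
\[
J_r(\sigma\|\rho)=\min_\pi\Bigl\{\int I_r(s\|\rho)\,d\pi(s)+r\|\bar\pi-\sigma\|_1\Bigr\}.
\]
This is continuous, convex in $\sigma$ and increasing in $r$. It vanishes only if $\pi=\delta_\rho$ and $\sigma=\rho$. It inherits (P), which is preserved by averages and continuous infima. It inherits (F) because $J_r\le I^\cv\le I$.

Suppose $\lim_rJ_r(\sigma\|\rho)$ is finite, and let $\pi$ be a limit point of the minimizers. Then $\bar\pi=\sigma$, and $\lim_rJ_r(\sigma\|\rho)\ge\int I_{r_0}(s\|\rho)\,d\pi(s)$ for each $r_0$. Monotone convergence gives $\lim_rJ_r\ge I^\cv$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:general}]
Take $J_r$ from Lemma~\ref{lem:regular}. By Jensen's inequality $J_r^\flat=J_r$, so $J_r$ is uniformly attained by Proposition~\ref{prop:uniform}. By Lemma~\ref{lem:limit}, $I^\cv$ is a rate function. If $I$ is continuous, apply Proposition~\ref{prop:uniform} to $I$ itself, and Lemma~\ref{lem:limit} to the constant sequence $I^\flat$. Since $J_1\le I^\cv\le I^\flat\le I$, both rate functions vanish exactly on the diagonal, so the protocols are consistent. This proves Theorem~\ref{thm:general}.

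Necessity in Theorem~\ref{thm:main} is Proposition~\ref{prop:necessary}. For the converse, $I^\cv=I$ in case (a). In case (b), $\mathcal T$ contains only point masses, so $I^\flat=I$.
\end{proof}

\section{Optimal rates without covariance}\label{sec:applications}

\subsection{Convex losses}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
We first construct $\Gamma_v$. Let $h^v_\sigma$ correspond to $\max(\Gamma-v,0)$ through \eqref{eq:h}. Let $\widehat h_\sigma$ be the supremum of all $g\le h^v_\sigma$ such that $g(z\psi)=|z|g(\psi)$ and $\log g$ is psh. A small multiple of the norm is one such $g$.

Any inequality $h^v_\sigma\circ u\le e^\eps h^v_{\sigma'}$, with $u$ unitary on $\V$ and $\eps\ge0$, passes to these envelopes. Hence $\widehat h$ is jointly continuous and invariant under $\psi\mapsto\psi V$. It is thus a family of gauges, and it corresponds to $\Gamma_v$. By convexity of $\Gamma$, the function $\widehat h_\sigma^{\,t}\,\widehat h_{\sigma'}^{\,1-t}$ competes in the supremum for $t\sigma+(1-t)\sigma'$. So $\Gamma_v$ is convex.

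Fix $\eps>0$. Partition $\D$ into cells $C_1,\dots,C_M$ on which each $\Gamma(\cdot,\rho)$ varies by at most $\eps$, and pick $\sigma_i\in C_i$.

Suppose $\Gamma_v$ satisfies (F). It is then uniformly attained by Proposition~\ref{prop:uniform}. Since $\Gamma_v\ge\Gamma-v$, summing over the cells gives $\mathbb E_\rho e^{n\Gamma}\le Me^{n(v+2\eps)}$ for all $\rho$ and all large $n$. So the upper limit in the theorem is at most $v$.

Conversely, suppose that for infinitely many $n$ some $E_n$ has $\sup_\rho\mathbb E_\rho e^{n\Gamma}\le e^{nv}$. By Markov's inequality and $\law_n^\rho(C_i)\le1$,
\[
\|E_n(C_i)^{1/2}\psi^{\otimes n}\|^{1/n}\le e^{\eps/2}h^v_{\sigma_i}(\psi).
\]
The left side is absolutely homogeneous with psh logarithm, so it is also at most $e^{\eps/2}\widehat h_{\sigma_i}(\psi)$. Now \eqref{eq:CS} gives
\[
|L(\psi,\phi)|\le M^{1/n}e^{\eps}\max_\sigma\widehat h_\sigma(\psi)\widehat h_\sigma(\phi).
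\]
Let $n\to\infty$ and then $\eps\to0$. By \eqref{eq:F}, $\Gamma_v$ satisfies (F). This gives the matching bound on the lower limit.
\end{proof}

\subsection{The lower semicontinuous part of Keyl's conjecture}

As in \cite[Section 5]{GMPW}, we start from Stein tests on blocks. We use them only to write down a function satisfying (P) and (F).

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
For each $\tau\in\D$ we construct a continuous function $G_\tau(\rho)\ge0$ that satisfies (P), vanishes near $\tau$, and has $G_\tau(\rho_0)>\varphi(\tau)-\eps$. If $\varphi(\tau)\le0$, as is the case for $\tau=\rho_0$, take $G_\tau=0$.

Otherwise choose $0<a<\varphi(\tau)$ and $q_0\in(0,1)$ with $q_0a>\varphi(\tau)-\eps$. Since $a<D(\tau\|\rho_0)$, the quantum Stein lemma \cite{HP,ON} gives, for all large $\ell$, a test $M$ with $\Tr M\tau^{\otimes\ell}>q_0$ and $\Tr M\rho_0^{\otimes\ell}<e^{-\ell a}$. After a small perturbation, $0<M<\mathbf 1$. With $D_2$ the binary relative entropy, let
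\[
G_\tau(\rho)=\frac1\ell\min_{q\in[q_0,1]}D_2\bigl(q\,\|\,\Tr M\rho^{\otimes\ell}\bigr).
\]
This vanishes near $\tau$. Also $G_\tau(\rho_0)\ge q_0a-\ell^{-1}\log2>\varphi(\tau)-\eps$ for large $\ell$. Condition (P) holds because, with $H_2$ the binary entropy, the corresponding function \eqref{eq:h} satisfies
\[
h(\psi)^{2\ell}=\max_{q\in[q_0,1]}e^{H_2(q)}\|M^{1/2}\psi^{\otimes\ell}\|^{2q}\,\|(\mathbf 1-M)^{1/2}\psi^{\otimes\ell}\|^{2(1-q)} .
\]

Cover $\D$ by finitely many balls $B_j=N_{r_j}(\tau_j)$ with $r_j\le1$, one of them centered at $\rho_0$, such that $G_{\tau_j}=0$ and $\varphi<G_{\tau_j}(\rho_0)+\eps$ on $N_{2r_j}(\tau_j)$. Put $\delta=\min_jr_j$ and
\[
I_1(\sigma\|\rho)=\min_j\bigl\{G_{\tau_j}(\rho)+\Lambda\operatorname{dist}(\sigma,B_j)\bigr\},\qquad\Lambda=\delta^{-1}\max|\varphi| .
\]
Then $I_1$ is continuous, satisfies (P), and has $I_1(\cdot\|\rho_0)\ge\varphi-\eps$. It vanishes when $\|\sigma-\rho\|_1<\delta$, and also when $\sigma=\rho_0$.

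The function $\SK$ is a candidate and a rate function \cite[Theorem 3.2 and Section 3.3]{Keyl}. So Proposition~\ref{prop:necessary} and Lemma~\ref{lem:regular} provide a continuous candidate $I_2$ satisfying (P) and (F). Let $c>0$ be the minimum of $I_2$ over $\|\sigma-\rho\|_1\ge\delta$. For $\gamma\in(0,1)$ with $2\gamma\max I_2\le c$, consider
\[
I_3=(1-\gamma)I_1+\gamma I_2 .
\]
This is a continuous candidate satisfying (P). To check (F), fix $\rho,\rho'$. If $-\log F(\rho,\rho')\ge c$, use $\sigma=\rho_0$. Otherwise use a midpoint for $I_2$. It lies within distance less than $\delta$ of both states, so both $I_1$ terms vanish.

By Jensen's inequality, $I_3^\cv(\cdot\|\rho_0)\ge(1-\gamma)(\varphi-\eps)$. Apply Lemma~\ref{lem:regular} to $I_3$. By compactness, for large $r$ we have $J_r(\cdot\|\rho_0)>(1-\gamma)(\varphi-\eps)-\eps$ everywhere. By Theorem~\ref{thm:main}, $J_r$ is a rate function. Since $\gamma$ and $\eps$ can be arbitrarily small, the first assertion follows.

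The convex lower semicontinuous function $D(\cdot\|\rho_0)$ is the supremum of its affine minorants. Together with the bound $I\le D$ \cite[Theorem 3.3]{Keyl}, this gives the last assertion.
\end{proof}

Since $\SK(\sigma\|\rho)<D(\sigma\|\rho)$ for noncommuting states with finite relative entropy \cite[Proposition 4.6]{GMPW}, the conjectured equality $\sup_{\mathcal E^0}I=\SK$ fails at every such pair.

\appendix
\section{Sharpness of the hypotheses}\label{app}

\begin{proposition}[Condition (F) is not redundant]
There is a continuous convex candidate that satisfies {\rm(P)} and $I\le D$ but violates {\rm(F)}. It can be chosen to be the average of two rate functions.
\end{proposition}
\begin{proof}
Let $\rho_0,\rho_1$ be distinct nonorthogonal pure states. Since $D(\sigma\|\rho_i)=\infty$ for $\sigma\ne\rho_i$, Theorem~\ref{thm:entropy} applies with $\varphi_i=\Lambda\|\cdot-\rho_i\|_1$ and $\eps=1$, for any $\Lambda>0$. Let $I$ be the average of the two resulting rate functions. It inherits every listed property from them, and
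\[
I(\sigma\|\rho_0)+I(\sigma\|\rho_1)\ge\tfrac\Lambda2\|\rho_0-\rho_1\|_1-1 .
\]
For large $\Lambda$ this exceeds $-\log F(\rho_0,\rho_1)$.
\end{proof}

\begin{proposition}[Conditions (P) and (F) do not always suffice]
For $d=2$ there is a candidate that satisfies {\rm(P)} and {\rm(F)} and is not a rate function.
\end{proposition}
\begin{proof}
Fix $0<c<\log2$ and put $\omega=\mathbf 1/2$. Let $I(\sigma\|\rho)=\SK(\sigma\|\rho)$ for $\sigma\ne\omega$, and let
\[
I(\omega\|\rho)=\min\bigl\{\SK(\omega\|\rho),\ c-\tfrac12\log\Tr\rho\rho^{\mathsf T}\bigr\}.
\]
This is a candidate, and it satisfies (F) because $I\le\SK$. The second entry of the minimum corresponds to $h(\psi)^2=e^{-c}\|\psi^{\mathsf T}\psi\|$, so (P) holds as well.

For $z\in\mathbb C$, let $\psi_z$ have first column $(\cos z,\sin z)^{\mathsf T}$ and second column zero. Then $h_\omega(\psi_z)=e^{-c/2}$, and $h_\sigma(\psi_z)=0$ for every other $\sigma$ of rank two. For pure $\sigma=|a\rangle\langle a|$, \eqref{eq:keyl} gives $h_\sigma(\psi_z)=|\bar a_1\cos z+\bar a_2\sin z|$.

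Suppose a protocol has rate function $I$. With $B=N_{1/2}(\omega)$, the functions
\[
v_n(z)=\tfrac1n\log\bigl|\langle\psi_0^{\otimes n},E_n(B)\psi_z^{\otimes n}\rangle\bigr|
\]
are subharmonic and locally uniformly bounded above. The large deviation bounds give $v_n(0)\to-c$, and \eqref{eq:offdiag} gives $\limsup_nv_n\le-c$ everywhere. Writing $E_n(B)=\mathbf 1-E_n(B^c)$ and applying \eqref{eq:offdiag} to $B^c$, we also get
\[
\limsup_nv_n(z)\le\log\max\Bigl\{|\cos z|,\ \max_{\|a\|=1}|a_1|\,|\bar a_1\cos z+\bar a_2\sin z|\Bigr\}.
\]
The right side is continuous and equals $-\log2<-c$ at $z=\pi/2$. So the average of $\limsup_nv_n$ over the circle $|z|=\pi/2$ is strictly below $-c$. By the sub-mean value inequality and Fatou's lemma, this contradicts $v_n(0)\to-c$.
\end{proof}

\end{document}
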